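\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fa}{f_{avg}}

\begin{document}
\title{A k-hop Collaborate Game Model: Tight Logarithmic Guarantees without Adaptive Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the k-hop Collaborate Game of Guo and Wu, a company invites users of a social network, one at a time, to start an activity. It observes who joins within $k$ hops and earns revenue from the participants. For $k\ge2$ the revenue is not adaptive submodular, and the known guarantee for the adaptive greedy policy deteriorates linearly with the number $n$ of users. We determine the worst-case ratio of this policy. For every fixed $k\ge2$ it is $\Theta(\log n/\log^{(k)}n)$, where $\log^{(k)}$ is the logarithm iterated $k$ times. This holds when the acceptance probabilities are at least a positive constant, and on average when they are uniform on $[0,1]$, as the model assumes. In the first setting the adaptivity gap has the same order, and the greedy ratio is $O(k\log n)$ for arbitrary $k$. No efficient policy is much better. Even if every invitation is accepted, standard complexity assumptions rule out ratio $o(\log n/\log\log n)$ for each fixed $k\ge3$, and ratio $k^{1-\epsilon}$ when $k$ is part of the input.
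\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{nline} social platforms let a company reach many users by recruiting a few. Viral marketing \cite{DR} and influence maximization \cite{KKT} ask whom to recruit. For activities such as multiplayer games, Guo and Wu \cite{GW} introduced the k-hop Collaborate Game, in which an activity spreads at most $k$ hops from its initiator. In their problem of Adaptive Revenue Maximization under k-hop Collaborate Game (A-RMKCG), the company sees the outcome of each invitation before sending the next.

Guo and Wu proved that their greedy policy, Adaptive-Invitation, earns a $1-1/e$ fraction of the optimum if $k\le1$ or all edges have probability one. They also showed that adaptive submodularity fails in general, and asked for a guarantee in that case.

The difficulty is that an invitation can be used for scouting. It may reveal that another user has live paths to a large audience, while that audience lies just beyond its own range. Greedy assigns no value to such information. We show that the information is worth a logarithmic factor, and we identify that factor.

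Let $\ell(x)=\ln(1+x)$, let $\ell^{(r)}$ be its $r$-fold iterate, with $\ell^{(0)}(x)=x$, and put
\begin{equation}
\Gamma_k(x)=\frac{x}{\ell^{(k-1)}(x)}.
\end{equation}
Thus $\Gamma_k(\ell(n))$ has order $\log n/\log\log n$ for $k=2$, order $\log n/\log\log\log n$ for $k=3$, and so on. Let $\theta$ be the smallest acceptance probability. The contributions are the following.
\begin{enumerate}
\item For all $k\ge2$ and $\theta\ge1/n$, Adaptive-Invitation is within a factor $10\,\Gamma_k(\ell(n)/\theta)$ of the optimal policy. For uniformly random acceptance probabilities, it is within $36k\,\Gamma_k(\ell(n))$ on average (Theorem \ref{greedy}). The network, edge probabilities, revenues and budget are arbitrary.
\item The first bound is tight up to an absolute constant for all $2\le k\le c\log n/\log\log n$ and $\theta\ge n^{-c}$. The second is tight in order for fixed $k$ (Theorem \ref{tight}).
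\item For fixed $k\ge2$ and constant $\theta$, the adaptivity gap is $\Theta(\log n/\log^{(k)}n)$ (Theorems \ref{gap} and \ref{tight}).
\item Even for $\theta=1$, A-RMKCG is hard to approximate within $c\log n/\log\log n$ for each fixed $k\ge3$, and within $k^{1-\epsilon}$ for unbounded $k$ (Theorems \ref{hard1} and \ref{hard2}).
\end{enumerate}
For fixed $k\ge3$ and constant $\theta$, the ratio of greedy is therefore optimal among efficient policies up to a factor $O(\log\log n)$. We do not close this remaining factor.

\textbf{Organization:} Sec. II discusses earlier work. Sec. III and Sec. IV recall the problem and the policy. Sec. V proves the hardness results and the guarantees, Sec. VI constructs the tight instances, and Sec. VII concludes.

\section{Related Work}
Golovin and Krause \cite{GK} proved the $1-1/e$ guarantee for adaptive monotone and adaptive submodular objectives. Without adaptive submodularity, Peng and Chen \cite{PC} obtained a constant ratio and a constant adaptivity gap for myopic feedback. Tong and Wang \cite{TW} gave instance-dependent bounds for more general feedback. For full-adoption feedback, de Azevedo and Hennebelle \cite{AH} bounded the adaptivity gap by $O(\log n/\log\log n)$. None of these objectives has a hop limit. Tong et al. \cite{TWDL} imposed a common deadline on all seeds and proved a constant lower bound on the resulting gap.

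The closest result is the sequel \cite{GW2} to \cite{GW}. It shows that greedy earns a fraction $1-e^{-1/\delta}$ of the optimum, where $\delta=(R_0+(n-1)R_1)/(R_0-R_1)$. This fraction is $\Theta(1/n)$ for fixed revenues $R_0>R_1>0$, and the bound is void when $R_0=R_1$.

Several of our tools come from earlier work. Sadeh et al. \cite{SCK} bounded the variance of a step-limited cascade by means of the largest influence of a single node. Lemma \ref{hind} rests on an exponential counterpart, obtained by iterating an inequality of Chekuri et al. \cite{CVZ}. Lemma \ref{prophet} uses the independent-copy arguments of \cite{BSZ} and \cite{PC}, and its auxiliary process is in the spirit of the depletion method of \cite{AH}. Theorem \ref{hard1} starts from parallel repetition \cite{Raz,Feige} and uses random sparsification of Label Cover, as in \cite{Lae}.

\section{Problem and Preliminaries}
\subsection{Collaborate Game}
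The network is an undirected graph $G=(V,E)$ on $n$ users. Each edge $e$ is independently \emph{live} with probability $p_e$, and is called \emph{sure} if $p_e=1$. Let $B_j(S)$ be the set of users joined to $S$ by a live path of at most $j$ edges.

The company invites at most $b\le n$ distinct users in sequence. User $u$ accepts independently with probability $\theta_u$. If so, $u$ becomes an \emph{initiator}, and the company observes all edges with an endpoint in $B_{k-1}(u)$. A user at live distance $i\le k$ from the nearest initiator yields revenue $R_i$, where $R_0\ge\dots\ge R_k\ge R_{k+1}=0$. With $c_j=R_j-R_{j+1}$, the revenue of an initiator set $S$ is
\begin{equation}
f(S)=\sum_{j=0}^kc_j|B_j(S)|.
\end{equation}
For each realization of the edges, $f$ is monotone and submodular.

\subsection{Problem Definition}
\begin{pro}[A-RMKCG \cite{GW}]
Find a policy $\pi^*$ that sends at most $b$ invitations and maximizes the expected revenue $\fa(\pi)$.
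\end{pro}
A policy $\pi$ has \emph{ratio} $\alpha$ if $\fa(\pi^*)\le\alpha\fa(\pi)$. A \emph{non-adaptive} policy fixes its invitations in advance. The \emph{adaptivity gap} is the worst-case ratio of the best non-adaptive policy.

The function $\Gamma_k$ is at least $1$ and nondecreasing in $k$. Also $\Gamma_k(\alpha x)\ge\alpha\Gamma_k(x)$ for $0<\alpha\le1$. From $\ell(x)\ge2x/(2+x)$ we get
\begin{equation}\label{iter}
\frac1{\ell^{(r)}(x)}\le\frac1x+\frac r2,\qquad \Gamma_k(x)\le1+\frac{(k-1)x}2 .
\end{equation}

\section{Algorithm}
\subsection{Adaptive-Invitation Algorithm}
Let $\psi$ be the current observation and $S$ the current initiators. For a user $v$ not yet invited, define
\begin{align*}
m(v|\psi)&=\E[f(S\cup\{v\})-f(S)\mid\psi],\\
\Delta(v|\psi)&=\theta_v\,m(v|\psi).
\end{align*}
In each of its $b$ steps, the policy $\pi_a$ of \cite{GW} invites a user maximizing $\Delta(v|\psi)$ and updates $\psi$. We analyze it without modification.

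\subsection{Gain Computation}
Given $\psi$, the unobserved edges are independent and have their original probabilities. Each gain lies in $[0,nR_0]$. By Hoeffding's inequality, $O(n^2b^2\log n)$ simulations estimate all values $m(v|\psi)$ within $R_0/(8b)$, except with probability $1/(4nb)$. This gives a polynomial-time implementation, and Remark \ref{mc} shows that it at most doubles our bounds.

\section{Theoretical Analysis}
\subsection{Hardness}
In this subsection all $\theta_u$ and $R_0,\dots,R_k$ equal $1$, and policies may be randomized. The revenue is at most $n$, so simulation estimates the expected revenue of a polynomial-time policy in polynomial time.

\begin{defn}[Label Cover]
An instance consists of a biregular bipartite graph with sides $A,A'$, label sets $\Sigma,\Sigma'$, and a map $\sigma_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(a,r)$ if $\sigma_e$ sends the label of $a$ to that of $r$. The value is the largest fraction of edges satisfied by a labeling.
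\end{defn}
We use the following theorem \cite{Raz,Feige}. There is $\gamma\in(0,1]$ such that, for every $t$, a 3-CNF formula of size $M$ can be converted in time $M^{O(t)}$ into an instance with $|\Sigma|,|\Sigma'|\le7^t$. Its value is $1$ if the formula is satisfiable and at most $2^{-\gamma t}$ otherwise. Replacing all vertices of a side by equally many copies preserves the value. So we may assume $|A|=|A'|=m=M^{O(t)}$.

Given $q\ge2$, take the least $t$ with $\eta:=2^{-\gamma t/3}\le q^{-2}$, and put $K=\lceil72/\gamma\rceil$. A \emph{slot} is a pair $(r,i)$ with $r\in A'$ and $1\le i\le q$. Independently for each slot, draw a uniformly random edge $e(r,i)$ at $r$. A set of vertex--label pairs \emph{covers} $e=(a,r)$ if it contains $(a,\alpha)$ and $(r,\sigma_e(\alpha))$ for some $\alpha$. It covers a slot if it covers the edge drawn for that slot.

\begin{lem}\label{sparse}
If the formula is unsatisfiable, then with probability at least $7/8$ no set of at most $2m$ pairs covers more than $Km$ slots.
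\end{lem}
\begin{proof}
Fix such a set. At most $2m\eta$ vertices have more than $1/\eta$ labels in it, and they touch at most a $2\eta$ fraction of the edges. Choosing a random listed label at each vertex satisfies every other covered edge with probability at least $\eta^2$. As the value is at most $\eta^3$, the covered fraction is at most $3\eta$.

The number of covered slots is thus a sum of independent indicators with mean at most $3\eta qm$. It reaches $Km$ with probability at most
\[
(3e\eta q/K)^{Km}\le\eta^{Km/2}\le2^{-12tm}.
\]
There are at most $(e7^t)^{2m}\le2^{9tm}$ sets, and a union bound finishes the proof.
\end{proof}

\begin{thm}\label{hard1}
There is an absolute $c>0$ such that, for each fixed $k\ge3$, no polynomial-time policy has ratio $c\ln n/\ln\ln n$ for all large $n$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(M^{O(\log\log M)})$. None has constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
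\end{thm}
\begin{proof}
\emph{Construction.} Create a user, called a \emph{scout}, for each $(a,\alpha)\in A\times\Sigma$, and a \emph{pool} of $W$ users for each slot. For each $(r,\beta)\in A'\times\Sigma'$, create $q^q$ \emph{cells} of type $(r,\beta)$. A cell has one \emph{source} and $q$ \emph{gates}. The source is joined to each gate by an edge of probability $1/q$, and all other edges will be sure.

Let $e=e(r,i)=(a,r)$. From the $i$-th gate start a new path of length $k-2$, and join its last user to every user in the pool of $(r,i)$. Also join the gate to every scout $(a,\alpha)$ with $\sigma_e(\alpha)=\beta$ by a new path of length $k-1$. The gate and the new users on these paths form the $i$-th \emph{arm} of the cell, which belongs to slot $(r,i)$. Let $W$ be the number of users outside the pools, and let $b=2m$.

Every path from a scout or a pool to a gate has length at least $k-1$. A path to a pool from a scout or another pool must pass a gate, so it has length at least $2k-2>k$. This gives three facts.
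\begin{enumerate}
\item Inviting a scout reaches no pool. It reveals exactly the random edges at the gates joined to that scout.
\item Inviting a pool user reaches no other pool. It reveals random edges only at gates of that slot.
\item Inviting a user of a cell reveals no random edge of another cell. It reaches a pool only through the corresponding arm of its own cell. For this, the user must lie in that arm, or the random edge at its gate must be live.
\end{enumerate}

\emph{Satisfiable case.} Invite the $m$ scouts of a satisfying labeling. If $r$ has label $\beta$, all random edges in cells of type $(r,\beta)$ are now known. With probability at least $1-1/e$, one of these $q^q$ cells has all $q$ edges live, and its source reaches $q$ whole pools. Inviting such a source for each $r$, when it exists, gives $\fa(\pi^*)\ge qmW/2$.

\emph{Unsatisfiable case.} Assume the conclusion of Lemma \ref{sparse} and run any policy. At most $2m$ slots have an invited user in their pool or in one of their arms. Any other reached pool has a live random edge in a cell that contains an invited user.

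Consider the first invitation into that cell. If the edge was already known, a scout revealed it. The slot is then covered by the set consisting of the invited scouts and the types of the cells that receive invitations. This set has at most $2m$ pairs, so there are at most $Km$ such slots. Among the edges still unknown at the first invitation into a cell, the expected number of live ones is at most $1$. Hence
\[
\fa(\pi^*)\le(2m+Km+2m+1)W\le(K+5)mW .
\]

Simulating a policy of ratio $q/(4K+20)$ distinguishes the two cases. Constant $q$ gives the second claim. For the first, take $q=\lceil\log_2M\rceil$. Then $t=O(\log q)$ and $q^q\le n\le2^{O(q\log q)}=M^{O(\log\log M)}$, so $q=\Omega(\ln n/\ln\ln n)$. The constants are absolute once $M$ is large in terms of $k$.
\end{proof}

\begin{thm}\label{hard2}
Let $k$ be part of the input and $0<\epsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has ratio $k^{1-\epsilon}$, even on instances with $k\ge n^c$ for an absolute $c>0$.
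\end{thm}
\begin{proof}
Consider $s$ subsets of a universe of $q$ \emph{colors}, and an integer $b\le q+1$. It is NP-hard to distinguish whether some $b-1$ sets cover the universe or no $b$ sets do: take two disjoint copies of a Set Cover instance. Put
\begin{gather*}
h=(q+s)^{\lceil5/\epsilon\rceil},\quad M=h^4,\quad p=\frac{1-1/h}{qM},\\
d=\lceil2h\ln M\rceil,\quad k=2d+1 .
\end{gather*}

\emph{Construction.} Let $H$ be a multigraph on $M$ nodes with one edge of each color between every two nodes, each live with probability $p$. Realize each edge $xy$ by a new user $z$, an edge $xz$ of probability $p$, and a sure edge $zy$. For each set create a scout, joined by a separate sure path of length $k-1$ to every $z$ whose color is in the set. Let $W$ be the number of users so far, and attach $W$ leaves to each node of $H$ by sure edges. The budget is $b$, and $n=h^{O(1)}$ with an absolute exponent.

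\emph{If $b-1$ sets cover,} their scouts reveal all of $H$. The live pairs form a random graph $G(M,(1-\eta)/M)$ with $\eta\sim1/h$. When $\eta\to0$ and $\eta^3M\to\infty$, its largest component has $(2+o(1))\eta^{-2}\ln(\eta^3M)$ nodes with high probability \cite{Luc}. This exceeds $h^2$. The expected number of live paths of length $d$ in $H$ is at most $M(1-1/h)^d\le1/M$. So with high probability the last invitation can reach all leaves of that component, and $\fa(\pi^*)\ge h^2W/2$.

\emph{Suppose no $b$ sets cover.} A scout reaches no leaf and reveals only edges of its own colors. Every other user is joined to a unique node $y$ of $H$ by a sure path avoiding scouts. Inviting that user reaches only leaves of the live component $C(y)$ of $H$, and reveals only edges of $H$ touching $C(y)$. Indeed, a route through a scout takes at least $k$ steps to reach a subdividing user.

For a color $i$, stop the policy just before it invites a scout containing $i$. Each run is left complete by some $i$, so it suffices to sum over the $q$ stopped policies.

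Fix $i$ and condition on all edges of other colors. Let $X(y)$ be the conditional mean of $|C(y)|$. Whenever a user attached to $y$ is invited, expose all edges touching $C(y)$. A new component is a component of $H$ with the earlier ones deleted, and the edges of color $i$ there are unexposed. Its conditional mean size is therefore at most $X(y)$. The stopped policy thus reaches the leaves of at most $b\,\E\max_yX(y)$ nodes in expectation.

Let $C'(y)$ be the component of $y$ without color $i$, and let $\bar X$ be the average of $X$ over all nodes. Each edge of color $i$ from $C'(y)$ to an outside node $w$ is live with probability $p\le1/M$, independently of the component of $w$ in $H-C'(y)$. Hence
\[
X(y)\le|C'(y)|(1+\bar X).
\]
Counting paths gives $\E\bar X\le\sum_{j\ge0}(1-1/h)^j=h$.

Let $\kappa=\lceil6q^2\ln M\rceil$. If $|C'(y)|>\kappa$, exploring its first $\kappa$ nodes finds at least $\kappa$ live edges. That count is dominated by a binomial variable of mean at most $(1-1/q)\kappa$. By the Chernoff bound, the probability is at most $e^{-\kappa/(2q^2)}\le M^{-3}$. Thus $\E\max_yX(y)\le\kappa(1+h)+1$, and $\fa(\pi^*)=O(q^4h\ln h)W$.

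The two cases differ by a factor $\Omega(h^{1-4\epsilon/5}/\ln h)$, which exceeds $2k^{1-\epsilon}$ for large $h$.
\end{proof}

\subsection{Approximation Performance}
We first bound what can be gained by knowing all edges in advance. We then show that a policy cannot gain from the last hop in this way, which removes one iteration of the logarithm.

\begin{defn}[Blocked balls]
Let $D=(D_0,\dots,D_r)$ with $D_0\subseteq\dots\subseteq D_r\subseteq V$. For $j\le r$, let $B_j^D(S)$ consist of the endpoints of live walks $x_0,\dots,x_d$ with $x_0\in S$, $d\le j$, and $x_i\notin D_i$ for all $i$. If every $D_i$ equals $I$, write $B_j^I(S)$.
\end{defn}

\begin{lem}\label{hind}
Fix $D$, and let $g_0,\dots,g_r$ be monotone submodular functions vanishing on $\emptyset$. Put $F(S)=\sum_jg_j(B_j^D(S))$, and suppose $a_v:=\E F(\{v\})\le\mu$ for all $v$. Let $S$ be a random set of at most $b$ users, depending on the edges in any way. Then for every $x>0$,
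\begin{equation}
\E F(S)\le\frac{\mu b\,\ell(n)+x\,\E\sum_{v\in S}a_v}{\ell^{(r)}(x)} .
\end{equation}
\end{lem}
\begin{proof}
The case $\mu=0$ is trivial, so scale to $\mu=1$. Let $T$ contain its elements independently, and let $\varphi\ge0$ be monotone submodular with marginals at most $1$. For $\lambda\ge0$,
\begin{equation}\label{cvz}
\E e^{\lambda\varphi(T)}\le\exp\big((e^\lambda-1)\E\varphi(T)\big).
\end{equation}
We recall the argument from \cite{CVZ}. Let $T_i$ be the restriction of $T$ to the first $i$ elements, and $\xi_i=\varphi(T_i)-\varphi(T_{i-1})\in[0,1]$. As functions of $T_{i-1}$, the quantity $e^{\lambda\varphi(T_{i-1})}$ increases and $\E[e^{\lambda\xi_i}|T_{i-1}]$ decreases. Harris's inequality gives $\E e^{\lambda\varphi(T_i)}\le\E e^{\lambda\varphi(T_{i-1})}\,\E e^{\lambda\xi_i}$. By convexity the last factor is at most $\exp((e^\lambda-1)\E\xi_i)$. Multiplying, and using $\lambda\le e^\lambda-1$ for the term $\varphi(\emptyset)$, proves (\ref{cvz}).

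Now let $S$ be fixed, and find the sets $A_i=B_i^D(S)$ by breadth-first search. Put $A_{-1}=\emptyset$. Since the $D_i$ are nested, step $i+1$ only needs the edges from $A_i\setminus A_{i-1}$ to $V\setminus(A_i\cup D_{i+1})$. Let $Y_i$ be the conditional mean of $F(S)$ after $i$ steps. Then $Y_r=F(S)$, and $Y_0\le\sum_{v\in S}a_v$ by subadditivity.

Condition on the first $i$ steps. The set $T=A_{i+1}\setminus A_i$ contains its elements independently. For $j>i$,
\[
A_j=A_i\cup\bigcup_{y\in T}C_j(y),
\]
where $C_j(y)$ consists of the endpoints of live walks $y=y_0,\dots,y_d$ in $G-A_i$ with $d\le j-i-1$ and $y_s\notin D_{i+1+s}$. The edges of $G-A_i$ are unexposed and independent of $T$. Hence $Y_{i+1}=\varphi(T)$ for a nonnegative monotone submodular function $\varphi$. Nestedness gives $C_j(y)\subseteq B_j^D(y)$, so the marginal of $y$ is at most $a_y\le1$. By (\ref{cvz}),
\[
\E e^{\lambda Y_{i+1}}\le\E e^{(e^\lambda-1)Y_i}\qquad(\lambda\ge0).
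\]
The map $\lambda\mapsto e^\lambda-1$ is the inverse of $\ell$. Applying this inequality $r$ times gives $\E e^{\Xi(S)}\le1$, where
\[
\Xi(S)=\ell^{(r)}(x)F(S)-x\sum_{v\in S}a_v .
\]
There are at most $(n+1)^b$ sets of size at most $b$. By Jensen's inequality, $\E\max_S\Xi(S)\le\ln\sum_S\E e^{\Xi(S)}\le b\,\ell(n)$, and the lemma follows.
\end{proof}

The observations of a policy can be generated one user at a time. After each acceptance, run breadth-first search to depth $k-1$ from the new initiator. \emph{Open} each visited user that was not opened before, by exposing its edges. This lists the final set $B_{k-1}(S)$ as $x_1,x_2,\dots$. Before $x_s$ is opened, the search has found a live path of length at most $k-1$ from an initiator to $x_s$. Say that $x_s$ \emph{hits} $y$ if $x_s=y$ or the edge $x_sy$ is live. Then $y\in B_k(S)$ exactly when $y$ is hit.

\begin{defn}[Witness]
For $y\in B_k(S)$, the $k$-witness of $y$ is the path found to the first user that hits $y$. For $j<k$ and $y\in B_j(S)$, the $j$-witness is a shortest live path from $S$ to $y$, chosen by a fixed rule.
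\end{defn}
A witness has at most $k$ users. If the $j$-witness of $y$ meets a set $J$, then $y\in B_j(J)$. With $p_{yy}=1$ and $p_{xy}=0$ for non-edges, define the monotone submodular function
\[
\omega_y(A)=\min\Big\{1,\sum_{x\in A}p_{xy}\Big\}.
\]

\begin{lem}\label{last}
Let $S$ be the final initiator set of any policy. Fix $y\in V$ and $I\subseteq V$, and let $\mathcal W$ be the event that $y$ has a $k$-witness avoiding $I$. Then
\begin{align}
\Pr[\mathcal W]&\le2\,\E\,\omega_y(B^I_{k-1}(S)),\label{up}\\
\E\,\omega_y(B_{k-1}(S))&\le2\Pr[y\in B_k(S)].\label{down}
\end{align}
\end{lem}
\begin{proof}
Let $q_s=p_{x_sy}$ if no earlier user hit $y$ and the path to $x_s$ avoids $I$. Otherwise let $q_s=0$. This value is known before $x_s$ is opened. If no earlier user hit $y$, then $y$ is unopened, so the edge $x_sy$ is unexposed. Thus $q_s$ is the conditional probability that step $s$ causes $\mathcal W$. With $Q=\sum_sq_s$,
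\begin{align*}
\Pr[\mathcal W]&\le\Pr[Q>1]+\E\sum_sq_s\mathbf 1[q_1+\dots+q_s\le1]\\
&\le2\,\E\min\{1,Q\}.
\end{align*}
If $q_s>0$ then $x_s\in B^I_{k-1}(S)$, which proves (\ref{up}).

For (\ref{down}) take $I=\emptyset$, so that $\E Q=\Pr[y\in B_k(S)]$. In every run $\omega_y(B_{k-1}(S))\le\mathbf 1[y\in B_k(S)]+Q$. Take expectations.
\end{proof}

For $Z\subseteq V$, let $f^Z(\pi)$ be the sum of $c_j$ over all pairs $(y,j)$ such that $y$ has a $j$-witness avoiding $Z$ in the run of $\pi$. For $Z=\emptyset$ this is the whole revenue.

\begin{lem}\label{comp}
Let $0<\tau\le1$ and $Z=\{u:\theta_u<\tau\}$. Let $\pi$ be any policy of budget $b$, run with acceptance probabilities $\theta'_u$ that satisfy $\theta'_u\le\rho\theta_u$ for $u\notin Z$. For every $x>0$,
\begin{equation}
\E f^Z(\pi)\le\Big(\frac1\tau+4\,\frac{\ell(n)/\tau+\rho x}{\ell^{(k-1)}(x)}\Big)\fa(\pi_a).
\end{equation}
\end{lem}
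\begin{proof}
Run $\pi$ and $\pi_a$ separately on the same edges, with independent acceptance outcomes. Let $S$ be the final initiator set of $\pi$. For $0\le t<b$, let $\psi_t$, $I_t$ and $S_t$ be the observation, invited set and initiator set of $\pi_a$ after $t$ steps. Put $\delta_t=\max_{v\notin I_t}\Delta(v|\psi_t)$, so that $\sum_t\E\delta_t=\fa(\pi_a)$. Fix $t$ and set
\[
J=S_t\cup(I_t\setminus Z),\quad I=I_t\cup Z,\quad U_j=V\setminus B_j(S_t).
\]

First we bound $f(J)$, which accounts for users who refused $\pi_a$. If $u_s$ is the $s$-th invited user, submodularity gives
\[
f(J)\le\sum_{s\le t}\mathbf 1[u_s\in J]\big(f(S_{s-1}\cup\{u_s\})-f(S_{s-1})\big).
\]
Given $\psi_{s-1}$, the $s$-th term has mean $m(u_s|\psi_{s-1})\le\delta_{s-1}/\tau$ if $u_s\notin Z$, and mean $\delta_{s-1}$ otherwise. Hence
\begin{equation}\label{rej}
\E f(J)\le\fa(\pi_a)/\tau .
\end{equation}

Next condition on $\psi_t$. The sets $J,I,U_j$ become fixed. The edges remain independent, with probability $0$ or $1$ on observed edges. We apply Lemmas \ref{hind} and \ref{last} to this conditional network, and define $\omega_y$ from its probabilities. Let
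\[
F(A)=\sum_{j<k}c_j|B_j^I(A)\cap U_j|+c_k\sum_{y\in U_k}\omega_y(B^I_{k-1}(A)).
\]
This has the form required by Lemma \ref{hind}, with $r=k-1$.

Consider a pair $(y,j)$ counted by $f^Z(\pi)$ with $y\notin B_j(J)$. Then $y\in U_j$, and its witness avoids $J\cup Z=I$. For $j<k$ this means $y\in B_j^I(S)\cap U_j$. For $j=k$ we use (\ref{up}). Therefore
\begin{equation}\label{split}
\E[f^Z(\pi)|\psi_t]\le\E[f(J)|\psi_t]+2\,\E[F(S)|\psi_t].
\end{equation}

Let $a_v=\E[F(\{v\})|\psi_t]$. It is zero for $v\in I$. For $v\notin I$, applying (\ref{down}) to the single initiator $v$ gives
\[
a_v\le2m(v|\psi_t)\le2\delta_t/\theta_v\le2\delta_t/\tau .
\]
Each invitation of $\pi$ adds at most $\max_v\theta'_va_v\le2\rho\delta_t$ to $\sum_{v\in S}a_v$ in expectation. Lemma \ref{hind} now yields
\[
\E[F(S)|\psi_t]\le2b\delta_t\,\frac{\ell(n)/\tau+\rho x}{\ell^{(k-1)}(x)} .
\]
Insert this in (\ref{split}), take expectations, use (\ref{rej}), and average over $t$.
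\end{proof}

\begin{rem}\label{mc}
With the estimates of Sec. IV, the chosen gain falls short of $\delta_t$ by at most $\theta_{\max}R_0/(2b)$ in expectation. Since $\delta_0\ge\theta_{\max}R_0$, the total shortfall is at most the policy's own expected revenue. So $\sum_t\E\delta_t\le2\fa(\pi_a)$. Inequality (\ref{rej}) uses only the chosen gains, and the bound of Lemma \ref{comp} at most doubles.
\end{rem}

\begin{thm}\label{greedy}
Let $k\ge2$.
\begin{enumerate}
\item If $\theta_u\ge\theta>0$ for all $u$, then
\[
\fa(\pi^*)\le\big(1/\theta+8\,\Gamma_k(\ell(n)/\theta)\big)\fa(\pi_a).
\]
This factor is $O(k\log n/\theta)$. For $\theta\ge1/n$ it is at most $10\,\Gamma_k(\ell(n)/\theta)$.
\item If the $\theta_u$ are drawn independently and uniformly from $[0,1]$ and shown to both policies, then
\[
\E_{\boldsymbol\theta}\fa(\pi^*)\le36k\,\Gamma_k(\ell(n))\,\E_{\boldsymbol\theta}\fa(\pi_a).
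\]
\end{enumerate}
\end{thm}
\begin{proof}
For the first part, use Lemma \ref{comp} with $\pi=\pi^*$, $\tau=\theta$, $\rho=1$ and $x=\ell(n)/\theta$. The bound $O(k\log n/\theta)$ follows from (\ref{iter}). If $\theta\ge1/n$, then $\ell(x)\le2\ell(n)$, so $\Gamma_k(x)\ge\Gamma_2(x)\ge1/(2\theta)$.

For the second part, let $\pi$ be optimal when everyone accepts, and let $\nu$ be its expected revenue in that setting. Refusals can be simulated, so $\fa(\pi^*)\le\nu$ for every $\boldsymbol\theta$. Take $\tau=1/k$, $\rho=k$, $\theta'_u=1$ and $x=\ell(n)$. For each $\boldsymbol\theta$, Lemma \ref{comp} gives $\E f^Z(\pi)\le9k\,\Gamma_k(\ell(n))\fa(\pi_a)$.

The run of $\pi$ does not depend on $\boldsymbol\theta$. Each witness therefore avoids $Z$ with probability at least $(1-1/k)^k\ge1/4$. Hence $\E_{\boldsymbol\theta}\E f^Z(\pi)\ge\nu/4$.
\end{proof}

\subsection{Adaptivity Gap}
The next lemma compares a fixed seed set with one chosen after seeing the whole live graph.

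\begin{lem}\label{prophet}
Let $g$ be monotone submodular with $g(\emptyset)=0$, and let $\nu=\max_{|S|\le b}\E g(B_r(S))$. Then
\[
\E\max_{|S|\le b}g(B_r(S))\le4^{r+1}\,\Gamma_{r+1}(\ell(n))\,\nu .
\]
\end{lem}
\begin{proof}
Write $\Gamma=\Gamma_{r+1}(\ell(n))$ and $\bar g_i(A)=\E g(B_{r-i}(A))$. Each $\bar g_i$ is monotone submodular.

For $1\le i\le r$ and $x\in V$, let $N_i(x)$ contain $x$, and each neighbor $y$ with probability $p_{xy}$. These choices are independent of one another and of the live edges. We build nested sets $D_0,\dots,D_r$, initially empty, in $b$ rounds. We maintain $D_i=\bigcup_{x\in D_{i-1}}N_i(x)$, and inspect $N_i(x)$ only when $x$ enters $D_{i-1}$. In round $t$, put
\[
F(S)=g(D_r\cup B_r^D(S))-g(D_r).
\]
Add to $D_0$ a user $v$ maximizing $\E F(\{v\})$, where the expectation is over the live edges. Call the maximum $\mu_t$.

This round raises $g(D_r)$ by at least $\mu_t$ in expectation. To see this, consider the breadth-first search for $B_r^D(v)$. It examines each edge at most once, and in step $i$ it expands only users $x\notin D_{i-1}$. It can therefore read its edges from the uninspected sets $N_i(x)$, and then its result lies in the new $D_r$.

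A live walk $x_0,\dots,x_d$ with $d\le r$ and some $x_i\in D_i$ ends in $B_{r-i}(D_i)$. By submodularity, $g(B_r(S))\le\sum_ig(B_{r-i}(D_i))+F(S)$. Lemma \ref{hind} with $x=\ell(n)$ gives $\E\max_SF(S)\le2b\Gamma\mu_t$. Average over the rounds, and from now on let $D_i$ denote the final sets. We obtain
\begin{equation}\label{virt}
\E\max_Sg(B_r(S))\le\sum_{i=0}^r\E\bar g_i(D_i)+2\Gamma\,\E\bar g_r(D_r).
\end{equation}

We claim that $\E\bar g_i(D_i)\le4\,\E\bar g_{i-1}(D_{i-1})$. Let $N'$ be an independent copy of $N_i$, and write $N'(A)=\bigcup_{x\in A}N'(x)$. As each $x$ enters $D_{i-1}$, add both $N_i(x)$ and $N'(x)$ to a growing set. Given the past, these two sets have the same law. So the expected increase of $\bar g_i$ is at most twice the expected marginal of $N'(x)$. By submodularity, that marginal is at most its marginal over the earlier sets $N'(\cdot)$ alone. Summing gives
\[
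\E\bar g_i(D_i)\le2\,\E\bar g_i(N'(D_{i-1})).
\]
Now fix $A=D_{i-1}$, which is independent of $N'$. The set $B_{r-i}(N'(A))$ is the union of $B_{r-i}(A)$ and the live ball of radius $r-i$ around $N'(A)\setminus A$ in $G-A$. The law of this second ball is unchanged if its centers are replaced by the live neighbors of $A$ outside $A$. After that replacement both balls lie in $B_{r-i+1}(A)$. Hence $\E\bar g_i(N'(A))\le2\bar g_{i-1}(A)$, proving the claim.

As $\bar g_0(D_0)\le\nu$, we get $\E\bar g_i(D_i)\le4^i\nu$. The right side of (\ref{virt}) is at most $(4/3+2\Gamma)4^r\nu\le4^{r+1}\Gamma\nu$.
\end{proof}

\begin{thm}\label{gap}
If $k\ge2$ and all $\theta_u\ge\theta$, the adaptivity gap is at most $(k+1)4^{k+1}\Gamma_k(\ell(n))/\theta$.
\end{thm}
\begin{proof}
Let $S$ be the initiator set of $\pi^*$. For each $j\le k$,
\[
\E|B_j(S)|\le4^{k+1}\Gamma_k(\ell(n))\max_{|A|\le b}\E|B_j(A)|.
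\]
For $j<k$ this is Lemma \ref{prophet} with $r=j$ and $g(A)=|A|$. For $j=k$, apply (\ref{up}) with $I=\emptyset$, then Lemma \ref{prophet} with $r=k-1$ and $g=\sum_y\omega_y$, and then (\ref{down}). Multiply by $c_j$, use $c_j|B_j(A)|\le f(A)$, and sum over $j$. Finally, inviting a fixed set $A$ earns at least $\theta\,\E f(A)$ by submodularity.
\end{proof}

\section{Tightness}
The tight instances consist of many trees. A typical root is worth little, but one scouting invitation finds an exceptional root.

\begin{lem}\label{tree}
Let $L$ be sufficiently large, $1\le h\le L/\ln L$ and $e^{-L}\le\theta\le1$. Take the complete tree of depth $h$ and arity $Q=\lceil L^5\rceil$. Give probability $\theta/Q$ to the edges at the root and $1/Q$ to the others. With probability at least $e^{-CL}$, for an absolute constant $C$, the root has live paths to at least $\theta\,\Gamma_{h+1}(L/\theta)$ nodes of depth $h$.
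\end{lem}
\begin{proof}
For $a>0$, put $a_i=\ell^{(i-1)}(a)$, $z_0=\theta$ and $z_i=z_{i-1}(1+a_i)$. The nonnegative quantities
\[
\kappa_i=z_i\ln\frac{z_i}{z_{i-1}}-z_i+z_{i-1}=z_ia_{i+1}-z_{i-1}a_i
\]
sum over $1\le i\le h$ to $z_ha_{h+1}-\theta a$. So $z_ha_{h+1}\ge\theta a$, and by continuity some $a\le L/\theta$ has $z_ha_{h+1}=L$. For this $a$,
\[
\sum_i\kappa_i\le L,\qquad z_h\ge\frac L{\ell^{(h)}(L/\theta)}=\theta\,\Gamma_{h+1}(L/\theta).
\]
Also $a\ge1/h$, since otherwise $z_ha_{h+1}\le e$. Hence $z_h\le3hL/2$ by (\ref{iter}).

Let $y_i=\lceil z_i\rceil\le L^2$, and consider the event that exactly $y_i$ nodes of depth $i$ are reached for every $i$. Given the earlier levels, the count at depth $i$ is binomial with $T\ge Q$ trials and mean $m_i$, where $m_1=\theta$ and $m_i=y_{i-1}$ for $i\ge2$. Write $m=m_i$ and $y=y_i$, so $m\le y$. The count equals $y$ with probability at least
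\[
\frac{m^y}{y!}\Big(1-\frac{y^2}T\Big)e^{-m}\Big(1-\frac{m^2}T\Big)\ge\frac{e^{-m}m^y}{4\,y!}.
\]
We have $y!\le e\,y^{y+1/2}e^{-y}$, $z_{i-1}\le m\le z_{i-1}+1$ and $z_i\le y\le z_i+1$. The negative logarithm of this probability is therefore at most $\kappa_i+\ln(y_i/m_i)+O(\ln L)$. Summing over $i$ gives at most $L+\ln(y_h/\theta)+O(h\ln L)=O(L)$.
\end{proof}

\begin{thm}\label{tight}
There is an absolute $c>0$ with the following property. Let $n$ be large, $2\le k\le c\ln n/\ln\ln n$ and $n^{-c}\le\theta\le1$. There is an instance with $n$ users, $b=2$, unit revenues and all $\theta_u\in\{\theta,1\}$ on which neither $\pi_a$ nor any non-adaptive policy has ratio below $c\,\Gamma_k(\ell(n)/\theta)$.

For uniformly random acceptance probabilities, there is likewise a network with $\E_{\boldsymbol\theta}\fa(\pi^*)\ge c\,\Gamma_k(\ell(n))\,\E_{\boldsymbol\theta}\fa(\pi_a)$.
\end{thm}
\begin{proof}
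Take $\lceil e^{CL}\rceil$ copies of the tree in Lemma \ref{tree} with $h=k-1$. Call their nodes of depth $h$ \emph{hubs}. Join one scout to all roots by sure edges. Let $n_0$ be the number of users so far, and attach $W=\lceil n_0/\theta\rceil$ leaves to each hub by sure edges. Add two separate stars with sure edges, each on $\lceil4\theta W\rceil$ users. The scout, the roots and the star users accept surely, and all others accept with probability $\theta$.

There are at most $e^{C'L}$ users for an absolute $C'\ge1$. Choose $L=\ell(n)/(2C')$ and pad with isolated users. The hypotheses of Lemma \ref{tree} hold if $c$ is small.

Consider a first invitation outside the stars. It reaches the leaves of a hub only if the hub is within live distance $h$. No hub is that close to the scout, and a tree user or leaf is that close only to hubs of its own tree. Within its tree, a root is connected to $\theta$ hubs in expectation. Any other user is connected to at most $\sum_{s\ge0}Q^{-s}\le2$, as one sees by grouping the hubs by lowest common ancestor. Since $n_0\le\theta W$, each such invitation has expected revenue at most $3\theta W$.

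Hence $\pi_a$ takes the two stars and earns at most $10\theta W$. By subadditivity, no non-adaptive policy earns more.

Inviting the scout instead reveals which hubs each root reaches, because a reached node of depth at most $h-1$ is within distance $k-1$ of the scout. With probability at least $1-1/e$, some root reaches at least $\theta\,\Gamma_k(L/\theta)$ hubs. Inviting that root collects their leaves. The ratio is therefore at least $\Gamma_k(L/\theta)/16\ge\Gamma_k(\ell(n)/\theta)/(32C')$.

For the last claim, use the network for $\theta=1$ and draw the $\theta_u$ uniformly. The scout and the chosen root both accept with probability $1/4$. Except with probability $2(3/4)^{4W}$, each star contains a user with $\theta_u>3/4$, and then $\pi_a$ again takes the stars. Its revenue is always $O(W^2)$, so its expected revenue is $O(W)$.
\end{proof}

\section{Conclusion}
For fixed $k\ge2$ and acceptance probabilities bounded below, the failure of adaptive submodularity costs Adaptive-Invitation a factor $\Theta(\log n/\log^{(k)}n)$. The same holds on average under the uniform distribution assumed in \cite{GW}, which answers the question posed there. For $k\ge3$, a nearly logarithmic loss is unavoidable for efficient policies under the stated complexity assumptions.

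Two questions remain. The first is the exact threshold for efficient policies: our bounds differ by $O(\log\log n)$ for fixed $k\ge3$, and our hardness results do not cover $k=2$. The second is whether the factor exponential in $k$ can be removed from Theorem \ref{gap}.

\end{document}
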